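# The Minimal Penalty for Determining the Number of Factors When Data Are Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint-likelihood-based information criterion of Chen and Li (2022) consistently selects the number of factors in a generalized latent factor model when entries are missing independently of the data. The same likelihood applies whenever data are missing at random, as in adaptive testing. This paper finds the penalty needed under this weaker condition. With $N$ individuals, $J=o(N)$ items and $n$ observed entries, the minimal penalty for $K$ factors is
$$\tfrac12K(K+1)\,N\log\min(n/N,\,J^{2/3}).$$
The upper bound holds for all missing-at-random mechanisms. It is attained for every non-degenerate true model well inside the parameter space, by a test under which all entries are equally likely to be observed. Under this test, the penalty in current use over-selects with probability tending to one. For informative tests that know an individual only through the recorded responses, the penalty in current use is exactly the critical one.

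**Keywords:** Adaptive testing; Generalized latent factor model; Information criteria; Minimal penalty; Missing at random

## 1 Introduction

Generalized latent factor models describe binary, count and continuous responses through a few latent traits. In educational and psychological measurement, an individual often answers a small part of a large item pool, with each item chosen in the light of earlier answers. The resulting data are missing at random in the sense of Rubin (1976), which is the usual reason for leaving the design out of the likelihood (Mislevy and Wu, 1996; Eggen and Verhelst, 2011). The design can still change the sampling distribution of a statistic. For example, van Rijn et al. (2024) show that residuals for checking conditional independence need adjustment in multistage tests.

Chen and Li (2022) choose the number of factors by a joint-likelihood-based information criterion (JIC), extending the work of Bai and Ng (2002) on linear models. When $N\ge J$, they recommend the penalty $KN\log(n/N)$. Its logarithm is a matter of convenience: under near-uniform sampling a superfluous factor gains only $O_p(N)$ in deviance, so any slowly diverging multiplier would do. They describe their missing data as ignorable, but their proofs require the missingness indicators to be independent of the responses. Independent sampling is also assumed in the recent theory of Huang and Gu (2026), while Chen et al. (2026) use the JIC within an explicit model for informative missingness. To our knowledge, it has not been asked which penalty is needed when data are only missing at random.

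The closest results concern linear regression with adaptively chosen covariates. The likelihood ratio statistic is then at most logarithmic in the sample size (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011), and Lattimore (2023) shows, in continuous time, that the logarithm cannot be removed. These results do not determine the penalty for a factor model. Here each entry can be observed only once, the loadings are estimated, and selection depends on the difference between two maximized likelihoods, both of which may be inflated by the design.

This paper determines the minimal penalty, including its constant, when $J=o(N)$. The answer has three features. First, the logarithm is necessary. Second, the $K$th factor must be charged $K$ times as much as the first, because a model with one superfluous factor can discard the true factors and spend all its dimensions on the design. Third, the logarithm stops growing when individuals answer $J^{2/3}$ items on average. We also show that the second feature disappears for informative tests that have no prior knowledge of the individuals. For these tests, the critical penalty is exactly $KN\log(n/N)$.

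## 2 Information Criterion for Data Missing at Random

### 2.1 Generalized Latent Factor Models and Missing Data

The responses $y_{ij}$, for $i=1,\dots,N$ and $j=1,\dots,J$, are independent with densities
$$g(y\mid m_{ij})=\exp\Big\{\frac{ym_{ij}-b(m_{ij})}{\phi}+c(y,\phi)\Big\},\qquad m_{ij}=d_j+A_j^TF_i, \tag{1}$$
where $A_j,F_i\in\mathbb R^K$ and $\phi$ is known. Logistic, Poisson and Gaussian factor models are special cases. Write $B_j=(d_j,A_j^T)^T$. As in Chen and Li (2022), the parameter space $\Theta_K$ is given by
$$1+\|F_i\|^2\le C^2,\qquad \|B_j\|\le C\qquad\text{for all }i,j.$$
The corresponding sets $\mathcal M_K$ of matrices $M=(m_{ij})$ are nested, and $\mathcal M_0$ is the model with intercepts only. True values carry a star.

Let $\Omega$ be the set of observed entries, $\Omega_i$ the set of items answered by individual $i$, and $n=|\Omega|$. The data are *missing at random* if, for every set $O$ of entries and every data matrix $y$,
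$$\Pr(\Omega=O\mid Y=y)=q_O(y_O), \tag{2}$$
where $y_O$ denotes the entries of $y$ in $O$. The functions $q_O$ are otherwise arbitrary and are unknown to the analyst.

**Example 1.** Chen and Li (2022) observe entry $(i,j)$ with probability $p_{ij}$, independently of everything else. Then each $q_O$ is constant. The $p_{ij}$ may depend on the true factor values, as they do in setting M3 of that paper's simulations. We allow the same for $q_O$.

**Example 2.** A *sequential test* reveals entries one at a time. It uses the responses seen so far, and external randomization, to choose the next entry or to stop. If a run on $y$ reveals exactly $O$, then so does the run with the same randomization on any matrix that agrees with $y$ on $O$. Hence (2) holds. Adaptive tests, skip patterns and discontinue rules are of this kind.

### 2.2 Proposed Information Criterion

Let $l(M)=\sum_{(i,j)\in\Omega}\log g(y_{ij}\mid m_{ij})$, $l^*=l(M^*)$ and $\hat l_K=\max_{M\in\mathcal M_K}l(M)$. The estimator $\hat K$ minimizes
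$$\mathrm{JIC}(K)=-2\hat l_K+v(n,N,J,K)$$
over $0\le K\le K_{\max}$. For $N\ge J$, the recommendation of Chen and Li (2022) is
$$v(n,N,J,K)=KN\log(n/N). \tag{3}$$
When only (2) can be assumed, we propose
$$v(n,N,J,K)=(1+\epsilon)\frac{K(K+1)}2\,\Lambda,\qquad \Lambda=N\log\{(n/N)\wedge J^{2/3}\}, \tag{4}$$
where $\epsilon>0$ is fixed and $\wedge$ denotes the minimum.

## 3 Theoretical Results

The quantities $b$, $\phi$, $C$ and $K_{\max}>K^*$ are fixed. We write $\kappa$ for a positive constant that may change between occurrences. It depends only on these quantities and on the constants in the stated assumptions. Let $\|X\|_\Omega^2=\sum_{(i,j)\in\Omega}x_{ij}^2$. The following assumptions are always in force.

**Assumption 1.** The interval $[-2C^2,2C^2]$ lies in the interior of the natural parameter space, and $b''>0$ on it.

**Assumption 2.** The true parameter belongs to $\Theta_{K^*}$, the data are missing at random, and $N\ge J\ge3$.

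We first bound the deviance that a model can gain.

**Theorem 1.** *For each $K\le K_{\max}$, with probability at least $1-3e^{-N}$,*
$$2(\hat l_K-l^*)\le KN\log\{(1+n/N)\wedge(J^{2/3}\log J)\}+(K+1)J\log(1+n/N)+\kappa N .$$

All asymptotic statements refer to the regime
$$J\to\infty,\qquad J=o(N),\qquad n/N\to\infty\ \text{in probability}. \tag{5}$$
Since $n/N\le J$, we have $N\log(n/N)\le\frac32\Lambda$ whenever $n\ge N$. Theorem 1 therefore gives
$$2(\hat l_K-l^*)\le\{K+o_p(1)\}\Lambda. \tag{6}$$

**Remark 1.** The bound with $\log(1+n/N)$ is a routine use of the method of mixtures. The new part is the cap at $J^{2/3}$, which has an informal explanation. To locate an individual within $\delta$, a test needs about $\delta^{-2}$ items. If the location is fictitious, the difficulties of these items must lie within about $\delta$ of it, or the misfit would show. A pool spread over an interval has about $J\delta$ such items, so $\delta^{-2}$ is at most of order $J^{2/3}$.

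To rule out under-selection, the true factors must be visible in the observed entries. We say that they are *detectable* if $K^*=0$ or
$$\Lambda^{-1}\min_{M\in\mathcal M_{K^*-1}}\|M-M^*\|_\Omega^2\to\infty\quad\text{in probability}.$$
The lower bound uses one more assumption.

**Assumption 3.** There are constants $c_0>0$ and $m_0\ge0$ with the following properties. The eigenvalues of $J^{-1}\sum_jA_j^*A_j^{*T}$ and of the empirical covariance matrix of $F_1^*,\dots,F_N^*$ are at least $c_0$. Moreover, $|m_{ij}^*|\le m_0$ for all $i,j$, and $C^2\ge1+(K^*+1)(3m_0+7)^2$.

The eigenvalue condition is void when $K^*=0$. The last condition asks that $C$ be chosen generously, and its numerical constants are not optimized.

**Theorem 2 (Lower bound).** *Suppose that Assumption 3 holds, $J=o(N)$, $L\to\infty$ and $L\le J/4$. There is a sequential test under which $n=\{1+o(1)\}NL$, all entries have the same probability of being observed, the true factors are detectable, and*
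$$2(\hat l_{K^*+1}-\hat l_{K^*})\ge\{1-2L/J-o_p(1)\}(K^*+1)\Lambda .$$
*In particular, by (6), $2(\hat l_{K^*+1}-\hat l_{K^*})/\Lambda\to K^*+1$ in probability when $L=o(J)$.*

Thus a single superfluous factor can collect the whole of the bound (6). The two theorems identify (4), with $\epsilon=0$, as the minimal penalty.

**Theorem 3.** *Consider regime (5) and a penalty $v(n,N,J,K)=a_K\Lambda$ with fixed numbers $a_K$.*

*(a) Suppose that $a_K-a_{K-1}>K$ for all $1\le K\le K_{\max}$, as in (4). Then $\Pr(\hat K>K^*)\to0$ under every mechanism satisfying (2). If the true factors are detectable, then $\Pr(\hat K=K^*)\to1$.*

*(b) Suppose that $a_K-a_{K-1}<K$ for some $1\le K\le K_{\max}$. For every true model with $K^*=K-1$ satisfying Assumption 3, and every $L\to\infty$ with $L=o(J)$, the test of Theorem 2 gives $\Pr(\hat K>K^*)\to1$.*

**Corollary 1.** *If $K^*\ge1$ and $L\le J/10$, then under the test of Theorem 2 the penalty (3) gives $\Pr(\hat K>K^*)\to1$.*

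**Remark 2.** Take $L=J/10$, and let $M^*$ have $K^*+1$ singular values of order $(NJ)^{1/2}$. Every hypothesis of Corollary 2 in Chen and Li (2022) then holds except the independence of the missingness indicators, yet the probability of correct selection tends to zero. Their Theorem 4 also contains a multiplier $K^*+1$, as part of a sufficient condition. Theorem 3 shows that this multiplier is necessary under (2).

The test in Theorem 2 uses the true response distributions, so it represents a tester with prior knowledge of the individuals. The next result describes what happens without such knowledge. Suppose that $F_1^*,\dots,F_N^*$ are independent draws from a fixed bounded density $h$. We call a mechanism *response-driven* if (2) holds conditionally on the $F_i^*$, with functions $q_O$ that do not depend on them. Let $V_i^*=\sum_{j\in\Omega_i}A_j^*A_j^{*T}$. We call a mechanism *informative* if, for some constant $c>0$, $V_i^*\succeq c(n/N)I$ for all but $o_p(N)$ individuals.

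**Theorem 4.** *(a) For a response-driven mechanism and $K\le K_{\max}$, with probability at least $1-e^{-N}$,*
$$2(\hat l_K-\hat l_{K^*})\le\{KN+(K+1)J\}\log(1+n/N)-\sum_{i=1}^N\log\det(I+V_i^*)+\kappa N .$$
*If the mechanism is also informative, then in regime (5)*
$$2(\hat l_K-\hat l_{K^*})\le\{K-K^*+o_p(1)\}N\log(n/N). \tag{7}$$

*(b) Let $C^2\ge50$, $J=o(N)$, $L\to\infty$ and $L\le J^{2/3}/\log J$. For every $K^*$, there are a true model and an informative, response-driven sequential test with $n=\{1+o(1)\}NL$ for which (7) holds with equality at $K=K^*+1$.*

**Remark 3.** For these tests, multiplying (3) by $1+\epsilon$ prevents over-selection, while multiplying it by $1-\epsilon$ does not. The multiplier $\log(n/N)$, which the theory for independent missingness leaves open to choice, is therefore critical in both its form and its constant.

## 4 A Least Favorable Adaptive Test

We now describe the test behind Theorem 2 for $L\le J^{2/3}/\log J$. It assigns arbitrary difficulties to the items and runs $K^*+1$ separate subtests. In each subtest it keeps a running ability estimate, and selects items for which the prediction from that estimate agrees with the truth. The responses never contradict this fictitious scoring model, and each subtest gains about $\log L$ in deviance per individual.

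The updates are those of Robbins and Monro (1951), used in testing by Lord (1971). The idea of sampling where the running estimate agrees with the truth comes from adaptive regression (Lai and Wei, 1982; Lattimore, 2023). The additional work here is to show that no model with $K^*$ factors shares in the gain.

Let $z_{ij}=\{y_{ij}-b'(m_{ij}^*)\}/\phi$, whose variance is $w_{ij}=b''(m_{ij}^*)/\phi$, and let $w_i=J^{-1}\sum_jw_{ij}$. In this section and in Appendix A.2, put
$$K=K^*+1,\quad s=\lceil\log L\rceil,\quad T=\lfloor L/(Ks)\rfloor,\quad\delta=L^{-1/2},$$
$$R=3m_0+7,\quad R_1=2m_0+5,\quad\eta=\max\{(J/N)^{1/2},L^{-1/2}\}.$$
The *bins* are the intervals $[r\delta,(r+1)\delta)$, $r\in\mathbb Z$, that meet $[-R_1-1,R_1+1]$. All randomizations below are independent.

1. Give item $j$ a label $k_j$, uniform on $\{1,\dots,K\}$, and a difficulty $\beta_j$, uniform on $[-R,R]$. These variables form the *pool*. For individual $i$, label $k$ and bin $\mathcal I$, define the *cell* $\{j:k_j=k,\ m_{ij}^*+\beta_j\in\mathcal I\}$. Its expected size is $\mu=J\delta/(2KR)$. Put each cell in uniformly random order.

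2. Call an individual *regular* if all of that individual's cells have sizes in $[\mu/2,2\mu]$. Any other individual answers a simple random sample of $KsT$ items.

3. Give each individual the type *outer* with probability $\eta$, and the type *inner* otherwise.

4. A regular individual $i$ takes one subtest for each label $k$. Its starting value $\theta_0$ is uniform on $[-R_1,R_1]$ for the outer type and on $[-1,1]$ for the inner type. At stage $t=1,\dots,T$, find the cell with label $k$ whose bin contains $\theta_{t-1}$, and administer the items in places $(t-1)s+1,\dots,ts$ of that cell.

5. After stage $t$, let $S_t$ be the sum of $z_{ij}$ over its items, and let $G_t$ be the distribution function of this sum for the given items. With $U_t$ uniform on $(0,1)$ and $\Phi$ the standard normal distribution function, set
$$\xi_t=\Phi^{-1}\{(1-U_t)G_t(S_t-)+U_tG_t(S_t)\},\qquad\gamma_t=\frac1{(sw_i)^{1/2}(s+t)},$$
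$$\zeta_t=\sum_{r\le t}\gamma_r\xi_r,\qquad\theta_t=\theta_0+\max\{-1,\min(\zeta_t,1)\}.$$
An infinite value of $\xi_t$, which has probability zero, is replaced by $0$.

Since $\mu/L\ge\kappa^{-1}(\log J)^{3/2}\to\infty$, the cells of a regular individual are large enough for step 4. No item is repeated, and everyone answers exactly $KsT=\{1+o(1)\}L$ items.

The fictitious scoring model has $d_j=-\beta_j$ and $A_j$ equal to the $k_j$th unit vector. The coordinates of $F_i$ are the final values $\theta_T$ of the $K$ subtests, with $F_i=0$ for an irregular individual. Denote its matrix by $\tilde M$. Assumption 3 ensures that $\tilde M\in\mathcal M_K$.

## 5 Further Discussion

The deviance gained by the first superfluous factor depends on what the missingness mechanism may use.

| Mechanism | Worst case of $2(\hat l_{K^*+1}-\hat l_{K^*})$ | Source |
|---|---|---|
| Independent, near-uniform | $O_p(N)$ | Chen and Li (2022) |
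| Response-driven and informative, $n/N\le J^{2/3}/\log J$ | $N\log(n/N)$ | Theorem 4 |
| Missing at random, $n=o(NJ)$ | $(K^*+1)N\log\{(n/N)\wedge J^{2/3}\}$ | Theorems 1 and 2 |

The failure in Corollary 1 does not depend on finding a global maximum. Any ascent algorithm started from the test's own scoring model reaches the inflated likelihood.

Some cases remain open. When $N$ and $J$ are comparable, the item parameters contribute to the leading term in Theorem 1, and we do not know the exact constant. When a fixed fraction of the entries is observed, our bounds differ by the factor $1-2L/J$. We have also not treated penalties exactly at the critical value. The results are first order, with slowly vanishing remainders, and we have not studied the finite-sample performance of (4).

# Appendix

## A Proof of Theoretical Results

The lemmas stated in this section are proved in Appendix B.

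### A.1 Proof of Theorem 1

Let $\underline w$ and $\bar w$ be the minimum and maximum of $b''/\phi$ on $[-2C^2,2C^2]$. Let $\mathbb F\subset\mathbb R^K$ be the centered ball of radius $(C^2-1)^{1/2}+1/3$. Define $\Theta_K^+$ by $F_i\in\mathbb F$ and $\|B_j\|\le C+1/3$. On this set, $|m_{ij}|\le(C+1/3)^2\le2C^2$. Primes denote a variable point of $\Theta_K^+$.

Consider a random variable $l^\circ$ such that
$$E\exp\{l(M)-l^\circ\}=1\quad\text{for every nonrandom }M\text{ with entries in }[-2C^2,2C^2]. \tag{A.1}$$
This holds for $l^\circ=l^*$. Indeed, by (2) the expectation is $\sum_OE_M\,q_O(Y_O)=1$, where $E_M$ denotes expectation under $M$.

The first lemma is the method of mixtures (Robbins, 1970), combined with the smoothing argument of Kakade and Ng (2005).

**Lemma 1.** *Assume (A.1). Let $\pi$ be a nonrandom distribution on $\Theta_K^+$, $a\in\{1/2,1\}$ and $x>0$. With probability at least $1-e^{-x}$, every distribution $\rho$ on $\Theta_K^+$ satisfies, with $M=E_\rho M'$,*
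$$l\{M^*+a(M-M^*)\}-l^\circ\le\mathrm{KL}(\rho\|\pi)+\tfrac12\bar w\,E_\rho\|M'-M\|_\Omega^2+x .$$

**Lemma 2.** *Assume (A.1), and let $\Gamma_K=\{KN+(K+1)J\}\log(1+n/N)+\kappa N$. Each of the following holds with probability at least $1-e^{-x}$:*
$$2(\hat l_K-l^\circ)\le\Gamma_K+2x, \tag{A.2}$$
$$l(M)-l^*+\tfrac14\underline w\|M-M^*\|_\Omega^2\le\Gamma_K+2x\quad\text{for all }M\in\mathcal M_K. \tag{A.3}$$

The exponent $2/3$ comes from the next lemma. It provides a single prior that works for every subset of items an individual might answer.

**Lemma 3.** *Let $K\ge1$. For $j=1,\dots,J$, let $r_j$ be an affine function with gradient $A_j$, such that $\|A_j\|\le2C$ and $|r_j|\le3C^2$ on $\mathbb F$. There is a probability density $p$ on $\mathbb F$, depending continuously on the $r_j$, such that for all $O\subset\{1,\dots,J\}$ and $F\in\mathbb F$,*
$$p(F)\ge\kappa^{-1}(J\log J)^{-K/3}\det\Big(I+\sum_{j\in O}A_jA_j^T\Big)^{1/2}\Big\{1+\sum_{j\in O}r_j(F)^2\Big\}^{-K/6}.$$

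*Proof of Theorem 1.* The bound with $1+n/N$ in the first logarithm is (A.2) with $x=N$. For the other bound we may assume that $K\ge1$ and $\hat l_K\ge l^*$. By (A.3) with $x=N$, the maximizer satisfies $\|\hat M-M^*\|_\Omega^2\le\kappa N\log J$.

Under $\pi$, let the $B_j'$ be independent and uniform on their balls. Given these, let the $F_i'$ be independent, with the densities from Lemma 3 for $r_j(F)=d_j'+A_j'^TF-m_{ij}^*$.

Under $\rho$, let the $B_j'$ be independent and uniform on the balls of radius $(1+n/N)^{-1/2}/3$ around $\hat B_j$. Given these, let
$$F_i'=\hat F_i+V_i^{-1/2}u_i,\qquad V_i=I+\sum_{j\in\Omega_i}A_j'A_j'^T,$$
where the $u_i$ are independent and uniform on the centered ball of radius $1/3$. Then $\rho$ is supported on $\Theta_K^+$ and $E_\rho M'=\hat M$. We have
$$m_{ij}'-\hat m_{ij}=(1,\hat F_i^T)(B_j'-\hat B_j)+A_j'^TV_i^{-1/2}u_i .$$
Since $\sum_{j\in\Omega_i}(A_j'^TV_i^{-1/2}u_i)^2\le\|u_i\|^2$, it follows that $E_\rho\|M'-\hat M\|_\Omega^2\le\kappa N$.

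The conditional density of $F_i'$ under $\rho$ is a constant times $(\det V_i)^{1/2}$, which cancels the determinant in Lemma 3. The chain rule for the divergence and Jensen's inequality give
$$\begin{aligned}2\,\mathrm{KL}(\rho\|\pi)\le{}&(K+1)J\log(1+n/N)+\tfrac23KN\log(J\log J)\\&+\tfrac13KN\log\big(1+N^{-1}E_\rho\|M'-M^*\|_\Omega^2\big)+\kappa N .\end{aligned}$$
The last logarithm is at most $\log\log J+\kappa$. The second and third terms therefore add up to at most $KN\log(J^{2/3}\log J)+\kappa N$. Lemma 1 with $a=1$ and $x=N$ completes the proof. ∎

### A.2 Proof of Theorem 2

Lemmas 4–6 concern the test of Section 4. Let $\Omega_{ik}$ be the set of items in subtest $k$ of a regular individual $i$. Call item $j$ *central* if $|\beta_j|\le m_0+3$.

**Lemma 4.** *The following hold for large $L$.*

*(a) Each individual is irregular with probability at most $e^{-L}$.*

*(b) Given the pool, the orderings, the types and the starting values, the variables $\xi_t$ of all subtests are independent and standard normal.*

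*(c) Condition only on individual $i$ being regular, and on that individual's type, starting values and variables $\xi_t$. The ordered list of items given to $i$ is then a simple random sample from $\{1,\dots,J\}$.*

*(d) Given the pool and the types, all subtests are independent. For a regular inner individual, the conditional probability of answering item $j$ is at most $\kappa L/J$, and is zero unless $j$ is central. For a regular outer individual and a central item, it is at least $\kappa^{-1}L/J$.*

**Lemma 5.** $2\{l(\tilde M)-l^*\}=\{1+o_p(1)\}KN\log L$.

The next two lemmas control the model with $K^*$ factors. The first shows that, in any well-fitting such model, one subtest already determines an individual's factor values. The second shows that these values then cannot overfit another subtest.

**Lemma 6.** *Let $K^*\ge1$. There is a constant $c_1>0$ with the following property. If a random element of $\Theta_{K^*}$ satisfies $\|\hat M-M^*\|_\Omega^2=O_p(N\log L)$, then all but $o_p(N)$ individuals are regular and satisfy $\sum_{j\in\Omega_{ik}}\hat A_j\hat A_j^T\succeq c_1LI$ for every $k$.*

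**Lemma 7.** *Let $K^*\ge1$, $L\to\infty$ and $J=o(N)$. Let $\Omega^{(1)}$ and $\Omega^{(2)}$ be random sets with at most $L$ entries per row, and let $l^{(1)}$ be the log-likelihood of the entries in $\Omega^{(1)}$. Suppose that, conditionally on $\Omega^{(2)}$, (A.1) holds for $l^{(1)}$ with $l^\circ=l^{(1)}(M^*)$. Suppose also that a random element of $\Theta_{K^*}$ satisfies $\|\hat M-M^*\|_{\Omega^{(2)}}^2=O_p(N\log L)$ and, for a constant $c_1>0$ and all but $o_p(N)$ rows, $\sum_{j\in\Omega_i^{(2)}}\hat A_j\hat A_j^T\succeq c_1LI$. Then*
$$l^{(1)}(\hat M)-l^{(1)}(M^*)\le o_p(N\log L).$$

*Proof of Theorem 2.* First let $L\le J^{2/3}/\log J$, and use the test of Section 4. Then $\Lambda=\{1+o(1)\}N\log L$. By Lemma 4(c) and step 2 of the test, every entry is observed with probability $KsT/J$. In view of Lemma 5, the inequality in the theorem follows from
$$\hat l_{K^*}-l^*=o_p(N\log L). \tag{A.4}$$

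For $K^*=0$, (A.4) follows from (A.2). For $K^*\ge1$, the maximizer $\hat M$ over $\mathcal M_{K^*}$ satisfies the hypothesis of Lemma 6, by (A.3). Fix $k$ and choose $k'\ne k$, which is possible because $K\ge2$. Let $\Omega^{(1)}$ and $\Omega^{(2)}$ consist of subtests $k$ and $k'$ of the regular individuals. Given the pool and the types, the first is a sequential test independent of the second. Lemma 7 therefore shows that subtest $k$ contributes at most $o_p(N\log L)$ to $\hat l_{K^*}-l^*$. The irregular individuals contribute at most $2C^2\sum|z_{ij}|$, summed over their observed entries, and this has expectation at most $\kappa NLe^{-L}$. Summing over $k$ proves (A.4).

For detectability, fix $a>0$. Define a random parameter as follows. If some element of $\Theta_{K^*-1}$ has $\|M-M^*\|_\Omega^2\le aN\log L$, take one and append a zero factor with zero loadings. Otherwise take the true parameter. Lemma 6 applies to this choice, and its conclusion fails for every individual in the first case. That case therefore has probability tending to zero.

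Now let $L>J^{2/3}/\log J$, so that $\Lambda=\{2/3+o(1)\}N\log J$. Choose $J_1=\lfloor J/2\rfloor$ items and $N_1=\lfloor NL/J_1\rfloor$ individuals uniformly at random, and observe this block completely. The other individuals take the test of Section 4 on the other items, with length $L'=J^{2/3}/(\log J)^2=o(L)$. Then $n=\{1+o(1)\}NL$, and all entries are equally likely to be observed.

With probability tending to one, the second block satisfies Assumption 3 with $c_0/2$ in place of $c_0$. The first part of the proof holds along every sequence of such models, so it applies conditionally on the split. This gives detectability. The two blocks share no parameters, so $\hat l_{K^*+1}-\hat l_{K^*}$ is a sum of two nonnegative terms, one from each block. Twice the term from the second block is at least $\{1-o_p(1)\}K(N-N_1)\log L'$. Since $N_1/N=2L/J+o(1)$, the theorem follows. ∎

### A.3 Proof of Theorem 3 and Corollary 1

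*Proof of Theorem 3.* Suppose that the true factors are detectable and $K<K^*$. We have $\hat l_{K^*}\ge l^*$ and $\Gamma_K=O_p(\Lambda)$. Hence (A.3) gives $(\hat l_{K^*}-\hat l_K)/\Lambda\to\infty$ in probability. For any penalty of order $\Lambda$, the probability of under-selection thus tends to zero.

In part (a), $a_K-a_{K^*}\ge a_K-a_{K-1}>K$ for $K>K^*$. By (6), $\mathrm{JIC}(K)>\mathrm{JIC}(K^*)$ with probability tending to one. In part (b), Theorem 2 gives $\mathrm{JIC}(K^*+1)<\mathrm{JIC}(K^*)$ with probability tending to one. ∎

*Proof of Corollary 1.* Theorem 2 gives $2(\hat l_{K^*+1}-\hat l_{K^*})\ge\{8/5-o_p(1)\}\Lambda$. The increment of (3) is at most $\frac32\Lambda$. Under-selection is excluded as above. ∎

### A.4 Proof of Theorem 4

*Part (a).* Let $l_i(F)$ be the log-likelihood of row $i$ at the true item parameters, and put
$$l^\circ=\sum_i\log\int e^{l_i(F)}h(F)\,dF .$$
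The observed data have density $q_O(y_O)e^{l^\circ}$, so (A.1) holds for this $l^\circ$. Let $F_i^\circ$ maximize $l_i$ on the convex set $\{1+\|F\|^2\le C^2\}$. On this set, Taylor's theorem and the optimality of $F_i^\circ$ give
$$l_i(F)\le l_i(F_i^\circ)-\tfrac12\underline w(F-F_i^\circ)^TV_i^*(F-F_i^\circ).$$
Replacing $V_i^*$ by $I+V_i^*$ changes the right-hand side by at most $2\underline wC^2$. A Gaussian integral now yields
$$l^\circ\le\hat l_{K^*}-\tfrac12\sum_i\log\det(I+V_i^*)+\kappa N .$$
Combining this with (A.2) at $x=N$ proves the first inequality, and (7) follows from it.

*Part (b).* Let the $F_i^*$ be uniform on the unit ball, and let all intercepts be zero. The first $\lfloor L/2\rfloor$ items form an anchor, whose loadings cycle through the unit vectors of $\mathbb R^{K^*}$. All other loadings are zero. Everyone answers the anchor. On the other items, everyone takes the test of Section 4 with one subtest, $m_0=0$ and length $\lfloor L/2\rfloor$. This mechanism is informative and response-driven.

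Use the factor vectors $(F_i^{*T},\theta_T)^T$, with the true model on the anchor and the scoring model elsewhere. This parameter lies in $\Theta_{K^*+1}$ because $C^2\ge50$. Lemma 5 gives $2(\hat l_{K^*+1}-l^*)\ge\{1-o_p(1)\}N\log L$. It remains to prove (A.4), which for $K^*=0$ again follows from (A.2).

Let $K^*\ge1$ and condition on the $F_i^*$. By (A.3), $\|\hat M-M^*\|_\Omega^2=O_p(N\log L)$. Let $Z$ and $\Delta$ be the anchor blocks of $(z_{ij})$ and $\hat M-M^*$. Since $\Delta$ has rank at most $2K^*+2$, the anchor contributes at most
$$\langle Z,\Delta\rangle-\tfrac12\underline w\|\Delta\|_F^2\le\kappa\|Z\|_2^2=O_p(N).$$
Here we use that a matrix with at most $N$ rows and columns, and independent centered entries with bounded fourth moments, has expected spectral norm $O(N^{1/2})$ (Latała, 2005).

After its columns are centered, the anchor block of $M^*$ has $K^*$th singular value at least $\kappa^{-1}(NL)^{1/2}$, with probability tending to one. By Weyl's inequality, the same holds for $\hat M$. The centered matrix of fitted factors has spectral norm at most $CN^{1/2}$, so $\sum_{j\in\text{anchor}}\hat A_j\hat A_j^T\succeq\kappa^{-1}LI$. Lemma 7, with $\Omega^{(2)}$ the anchor block, bounds the contribution of the other items by $o_p(N\log L)$. ∎

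## B Proof of Supporting Lemmas

*Proof of Lemma 1.* Put $f=l\{M^*+a(M'-M^*)\}-l^\circ$. By (A.1), Fubini's theorem and Markov's inequality, $\log\int e^f\,d\pi\le x$ with probability at least $1-e^{-x}$. On this event, Jensen's inequality gives $E_\rho f\le\mathrm{KL}(\rho\|\pi)+x$ for every $\rho$. Expand $f$ in $M'$ around $M$. The linear term has mean zero under $\rho$, and the remainder is at least $-\frac12\bar w\|M'-M\|_\Omega^2$. ∎

*Proof of Lemma 2.* Let $\pi$ be uniform on $\Theta_K^+$. Given a point of $\Theta_K$ with matrix $M$, let $\rho$ add to each $F_i$ and $B_j$ an independent vector, uniform on the centered ball of radius $(1+n/N)^{-1/2}/3$. Then $E_\rho M'=M$, $E_\rho\|M'-M\|_\Omega^2\le\kappa N$, and
$$2\,\mathrm{KL}(\rho\|\pi)\le\{KN+(K+1)J\}\log(1+n/N)+\kappa N .$$
Lemma 1 with $a=1$ gives (A.2). With $a=1/2$ and $l^\circ=l^*$ it gives (A.3), because strong concavity implies
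$$2l\{(M+M^*)/2\}\ge l(M)+l^*+\tfrac14\underline w\|M-M^*\|_\Omega^2 .$$
∎

*Proof of Lemma 3.* Add the coordinate functions of $F$ to the list, as $r_{J+1},\dots,r_{J+K}$, and put $O^+=O\cup\{J+1,\dots,J+K\}$. For a set $\mathcal S$ of $K$ indices, let $D_{\mathcal S}$ be the absolute determinant of their gradients, and let $\alpha_{\mathcal S}(F)=\prod_{j\in\mathcal S}\{r_j(F)^2+1/J\}$. Define
$$P(F)=\sum_{\mathcal S}D_{\mathcal S}\,\alpha_{\mathcal S}(F)^{-1/2},\qquad p=\frac{P^{1/3}}{\int_{\mathbb F}P^{1/3}},$$
where the sum is over all $K$-element subsets of $\{1,\dots,J+K\}$.

If $D_{\mathcal S}>0$, the change of variables $F\mapsto(r_j(F))_{j\in\mathcal S}$ has Jacobian $D_{\mathcal S}$. Hence
$$\int_{\mathbb F}P\le(J+K)^K\Big\{\int_{-3C^2}^{3C^2}(r^2+1/J)^{-1/2}dr\Big\}^K\le\kappa(J\log J)^K .$$
By Jensen's inequality, $\int_{\mathbb F}P^{1/3}\le\kappa(J\log J)^{K/3}$.

For the numerator, we use the Cauchy–Binet formula, the bound $D_{\mathcal S}\le(2C)^K$ and Hölder's inequality:
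$$\det\Big(I+\sum_{j\in O}A_jA_j^T\Big)=\sum_{\mathcal S\subset O^+}D_{\mathcal S}^2\le\kappa\sum_{\mathcal S\subset O^+}\big(D_{\mathcal S}\alpha_{\mathcal S}^{-1/2}\big)^{2/3}\alpha_{\mathcal S}^{1/3}\le\kappa P^{2/3}\Big(\sum_{\mathcal S\subset O^+}\alpha_{\mathcal S}\Big)^{1/3}.$$
The last sum is at most $\{\sum_{j\in O^+}(r_j^2+1/J)\}^K\le\kappa(1+\sum_{j\in O}r_j^2)^K$. Taking square roots proves the lemma. ∎

*Proof of Lemma 4.* Every bin lies in $[-R+m_0,R-m_0]$, where $m_{ij}^*+\beta_j$ has density $1/(2R)$. For fixed $i$, the cell memberships of the items are therefore independent and identically distributed.

(a) Each of the at most $\kappa L^{1/2}$ cell sizes is binomial with mean $\mu$. It lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$, and $\mu/L\to\infty$.

(b) The items of each stage are new. Given the past, $S_t$ thus has distribution function $G_t$, and the argument of $\Phi^{-1}$ is uniform on $(0,1)$.

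(c) Given their sizes, the ordered cells of individual $i$ are a uniformly random arrangement of distinct items. Regularity depends only on the sizes. By (b), the type, starting values and variables $\xi_t$ are independent of the arrangement. They determine the distinct places from which the list is read.

(d) Given the pool and the types, different subtests use different responses and different randomizations. By (b), an item in a cell with bin $\mathcal I$ is answered with conditional probability
$$\frac{s}{\text{cell size}}\sum_{t=1}^T\Pr(\theta_{t-1}\in\mathcal I\mid\text{type}).$$
The variable $\theta_{t-1}$ is $\theta_0$ plus an independent variable in $[-1,1]$. For the inner type, its density is at most $1/2$ and vanishes outside $[-2,2]$. This gives the upper bound, and shows that only central items are used. For the outer type, its density is $1/(2R_1)$ on $[-R_1+1,R_1-1]$. This interval contains the bin of every central item, which gives the lower bound. ∎

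*Proof of Lemma 5.* Let $\mathcal G=2\{l(\tilde M)-l^*\}$. We first bound $E\mathcal G$ from below. By Lemma 4(a), irregular individuals contribute $O(NLe^{-L})$.

Condition on individual $i$ being regular, and consider one subtest. For an item $j$ of stage $t$,
$$\Delta_j:=\tilde m_{ij}-m_{ij}^*=\theta_T-\theta_{t-1}+\varepsilon_j,\qquad\varepsilon_j=\theta_{t-1}-\beta_j-m_{ij}^* .$$
Here $|\varepsilon_j|\le\delta$, and $\varepsilon_j$ is known before stage $t$. The item contributes at least $2z_{ij}\Delta_j-w_{ij}\Delta_j^2-\kappa|\Delta_j|^3$ to $\mathcal G$.

By Lemma 4(b), $X_t=\zeta_T-\zeta_{t-1}$ is centered normal with variance
$$\tau_t^2=\sum_{r=t}^T\gamma_r^2\le\frac1{sw_i(s+t-1)} .$$
The Gaussian maximal inequality gives $\Pr(\max_t|\zeta_t|>1)\le2\exp(-\underline ws^2/2)$. By the Cauchy–Schwarz inequality, replacing $\theta_T-\theta_{t-1}$ by $X_t$ changes the expected sum of the above bounds by at most $\kappa L\exp(-\underline ws^2/4)=o(1)$.

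After this replacement, the linear terms of stage $t$ have expectation $2\gamma_tE(S_t\xi_t)$. Let $\sigma_t^2$ be the sum of $w_{ij}$ over the stage. Given the past, $S_t/\sigma_t=Q(\xi_t)$ almost surely, where $Q$ is the quantile function of $S_t/\sigma_t$ composed with $\Phi$. Along any sequence of item sets with $s\to\infty$, Lyapunov's theorem gives $Q(x)\to x$ pointwise. Since $EQ(\xi_t)^2=E\xi_t^2=1$, the convergence also holds in mean square. Thus $E(S_t\xi_t)=\{1+o(1)\}E\sigma_t$, uniformly in $i$ and $t$. By Lemma 4(c), $\sigma_t^2/s$ has mean $w_i$ and variance at most $\kappa/s$. Therefore
$$2\gamma_tE(S_t\xi_t)=\frac{2+o(1)}{s+t}.$$

Lemma 4(c) also shows that $\sigma_t^2$ is independent of $X_t$. The main quadratic term therefore has expectation $sw_i\tau_t^2\le(s+t-1)^{-1}$. The remaining terms have total absolute expectation at most
$$\kappa s\sum_{t\le T}(\delta\tau_t+\delta^2+\tau_t^3)=O(1).$$
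Since $\sum_{t\le T}(s+t)^{-1}=\{1+o(1)\}\log L$, we obtain $E\mathcal G\ge\{1-o(1)\}KN\log L$.

Finally, $n$ is nonrandom and $\Gamma_K=\{1+o(1)\}KN\log L$. Integrating (A.2) over $x$ gives $E(\mathcal G-\Gamma_K)_+\le2$. Hence
$$E|\mathcal G-\Gamma_K|=\Gamma_K-E\mathcal G+2E(\mathcal G-\Gamma_K)_+=o(N\log L).$$
∎

*Proof of Lemma 6.* For a true factor vector and $K$ items, define
$$\psi=\min_{\|F\|\le C}\sum_{k=1}^K\big(d_k+A_k^TF-d_k^*-A_k^{*T}F^*\big)^2,$$
where $F\in\mathbb R^{K^*}$. This is a bounded Lipschitz function of $F^*$ and $(B_k,B_k^*)_{k\le K}$. Let $\nu_0$ be the empirical distribution of the $F_i^*$. Let $\nu_k$ be that of $(\hat B_j,B_j^*)$ over the central items with label $k$. These items are a random subsample. With probability tending to one, their number is at least $J/\kappa$ and $\int A^*A^{*T}d\nu_k\succeq(c_0/2)I$.

*Step 1.* We show that
$$\int\psi\,d\nu_0\,d\nu_1\cdots d\nu_K=o_p(1). \tag{B.1}$$
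Fix item parameters $B=(B_1,\dots,B_J)$. For a regular outer individual, let $\Psi_i(B)$ be the average of $\psi$, at $F_i^*$, over the tuples in $\Omega_{i1}\times\dots\times\Omega_{iK}$. For other individuals put $\Psi_i(B)=0$. Taking $F=\hat F_i$ in $\psi$ gives
$$\sum_i\Psi_i(\hat B)\le(sT)^{-1}\|\hat M-M^*\|_\Omega^2=o_p(\eta N).$$

Given the pool, the $\Psi_i(B)$ are independent and bounded, with variances at most $\kappa\eta$. For $0<\epsilon<1$, Bernstein's inequality shows that their sum differs from its conditional mean by more than $\epsilon\eta N$ with probability at most $2\exp(-\epsilon^2\eta N/\kappa)$. The values of $B$ have an $\epsilon$-net of size $(\kappa/\epsilon)^{KJ}$ in the norm $\max_j\|B_j\|$, and $J=o(\eta N)$. With probability tending to one there are at most $2\eta N$ outer individuals. The sum and its conditional mean are then both $\kappa\eta N$-Lipschitz in $B$. Consequently,
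$$\sup_B\Big|\sum_i\big[\Psi_i(B)-E\{\Psi_i(B)\mid\text{pool}\}\big]\Big|=o_p(\eta N).$$

For regular $i$, Lemma 4(d) shows that $E\{\Psi_i(B)\mid\text{pool}\}$ is at least $\kappa^{-1}\eta J^{-K}$ times the sum of $\psi$ over all tuples with one central item of each label. Evaluating at $B=\hat B$ proves (B.1), because only $o_p(N)$ individuals are irregular.

*Step 2.* Put $h_0=C(2/c_0)^{1/2}$. We show that, for every $k$,
$$\min_{\|H\|_F\le h_0}\int\|A^*-HA\|^2d\nu_k=o_p(1), \tag{B.2}$$
where $H$ ranges over $K^*\times K^*$ matrices. The tuples $(\nu_0,\dots,\nu_K)$ that satisfy our norm and eigenvalue bounds form a weakly compact set. The left-hand sides of (B.1) and (B.2) are continuous on this set. It is therefore enough to show that the second vanishes whenever the first does.

Suppose, then, that $\psi=0$ on the product of the supports. For each $k'\in\{1,\dots,K\}\setminus\{k\}$, choose a support point of $\nu_{k'}$, in such a way that the $K-1=K^*$ true loading vectors are linearly independent. This can be done successively, since the true loadings in each support span $\mathbb R^{K^*}$. Add any support point of $\nu_k$. Stack the fitted and true loadings as the rows of $K\times K^*$ matrices $\mathbf A$ and $\mathbf A^*$.

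For any $F^*$ and $F^{**}$ in the support of $\nu_0$, there are vectors $F$ and $F'$ of norm at most $C$ with
$$\mathbf A^*(F^*-F^{**})=\mathbf A(F-F').$$
The differences $F^*-F^{**}$ span $\mathbb R^{K^*}$, so $\mathbf A^*=\mathbf AH^T$ for some square matrix $H$. Delete row $k$. The matrix $\mathbf A_{-k}^*$ is invertible, and hence so is $\mathbf A_{-k}$. Thus $H^T=\mathbf A_{-k}^{-1}\mathbf A_{-k}^*$ does not depend on the point taken from $\nu_k$, and $A^*=HA$ on the whole support of $\nu_k$.

Moreover, $\|H^T(F^*-F^{**})\|=\|F-F'\|\le2C$. Squaring and averaging over independent draws from $\nu_0$ gives $2c_0\|H\|_F^2\le4C^2$. This proves (B.2).

*Step 3.* Let $H_k$ attain the minimum in (B.2). Put $\chi_j=\|A_j^*-H_{k_j}\hat A_j\|^2$ for central items, and $\chi_j=0$ for the rest. The $\chi_j$ are bounded, so $\sum_j\chi_j^2=o_p(J)$. Let $n_j$ count the regular inner individuals who answer item $j$. By Lemma 4(d), $En_j^2\le\kappa(NL/J)^2$. The Cauchy–Schwarz inequality gives $\sum_jn_j\chi_j=o_p(NL)$.

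It follows that all but $o_p(N)$ individuals are regular and inner, and satisfy
$$\sum_{j\in\Omega_i}\chi_j\le\frac{c_0sT}8,\qquad\sum_{j\in\Omega_{ik}}A_j^*A_j^{*T}\succeq\frac{c_0sT}2I\quad\text{for every }k .$$
The second inequality uses Lemma 4(c) and Chebyshev's inequality. These individuals answer only central items, so the triangle inequality gives
$$H_k\Big(\sum_{j\in\Omega_{ik}}\hat A_j\hat A_j^T\Big)H_k^T\succeq\frac{c_0sT}8I .$$
Thus $H_k$ is invertible, and the matrix in parentheses is at least $c_0sT(8h_0^2)^{-1}I$. Since $sT/L\to1/K$, the lemma follows. ∎

*Proof of Lemma 7.* We apply Lemma 1 to $l^{(1)}$, conditionally on $\Omega^{(2)}$. Put
$$Q_i(F)=\sum_{j\in\Omega_i^{(2)}}(d_j'+A_j'^TF-m_{ij}^*)^2 .$$
Under $\pi$, let the $B_j'$ be independent and uniform on their balls. Given these, let the $F_i'$ be independent with densities $\mathcal Z_i^{-1}\exp\{-Q_i(F)/\log L\}$ on $\mathbb F$.

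Let $\rho$ perturb each $\hat F_i$ and $\hat B_j$ independently and uniformly in a ball of radius $L^{-1/2}$. Then $E_\rho M'=\hat M$, and $E_\rho\|M'-\hat M\|^2\le\kappa N$ on both sets of entries.

We always have $\mathcal Z_i\le\kappa$. Consider a row that satisfies the eigenvalue condition. The perturbation of its loading matrix has spectral norm at most one, so $\sum_{j\in\Omega_i^{(2)}}A_j'A_j'^T\succeq(c_1L/4)I$ for large $L$. A Gaussian integral gives $\mathcal Z_i\le\kappa(L^{-1}\log L)^{K^*/2}$ for such a row.

Under $\rho$, the density of $F_i'$ is a constant times $L^{K^*/2}$. The chain rule therefore gives
$$\mathrm{KL}(\rho\|\pi)\le\kappa J\log L+\kappa N\log\log L+o_p(N)\log L+\frac{\|\hat M-M^*\|_{\Omega^{(2)}}^2+\kappa N}{\log L}=o_p(N\log L).$$
Lemma 1 with $a=1$ and $x=N$ completes the proof. ∎
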